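\documentclass[10pt]{article}
\usepackage[paperwidth=7in,paperheight=10in,textwidth=5.25in,textheight=8.2in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs,enumitem,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bE}{\mathbb{E}}

\title{Drop Half, Pay a Log: The Price of Non-Monotonicity in One-Pass Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass algorithms for non-monotone submodular maximization are usually obtained by reworking the analysis of an algorithm for monotone objectives, one constraint at a time. We determine the cost of doing this in general. Every $\alpha$-competitive online algorithm with preemption for monotone objectives, under any down-closed constraint on $n$ elements, can be converted into an $O(\alpha\log n)$-competitive algorithm for all non-negative submodular objectives. The conversion uses the algorithm as a black box and has polynomial overhead. We also prove that the logarithm is necessary. There are constraints, with a prescribed arrival order, for which monotone objectives admit an efficient $\alpha$-competitive algorithm whose memory is linear in the maximum size of a solution, whereas for non-monotone objectives every online or semi-streaming algorithm making polynomially many queries has ratio $\Omega(\alpha\log n)$. Both results come from a structural theorem. As a non-negative submodular function $f$ is revealed, one can commit online to a monotone submodular function that is within a factor $O(\log n)$ of $\max_{T\subseteq S}f(T)$ on every set $S$, and this factor is optimal.
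\end{abstract}

\section{Introduction}

Submodular functions express diminishing returns, and they are standard objectives for selecting a small, representative part of a large collection. Many natural objectives of this kind are not monotone. Cut functions are an example, and so are summarization objectives that penalize redundancy. When the collection arrives over time, the selection has to be made in one pass. A \emph{streaming} algorithm may store only a few of the elements it has seen, and an \emph{online algorithm with preemption} must hold a feasible solution at all times. In both models a discarded element is lost.

Monotone objectives were understood first. \citet{BMKK14} handled a cardinality constraint, \citet{CK15} obtained the ratio $4p$ for an intersection of $p$ matroids, and \citet{CGQ15} obtained the same ratio for $p$-matchoids. The early algorithms for non-monotone objectives \citep{BFS15,CGQ15} had considerably worse guarantees. Then \citet{FKK18} found that for $p$-matchoids it is enough to dismiss elements at random and run the algorithm of \citet{CGQ15} on the rest. The resulting ratio is less than $4p+2$, in both models.

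\citet{FKK18} remark that random dismissal often extends an algorithm from monotone to non-monotone objectives. Is there a theorem behind this remark, which applies to \emph{every} one-pass algorithm and \emph{every} constraint? Two general frameworks have been proposed (see Table~\ref{tbl}). The one of \citet{MJK18} needs the output $S$ to satisfy $f(S\cup T)\le\alpha f(S)$ for all feasible $T$. \citet{HKFK20} showed that the standard streaming algorithms violate this condition. They replaced it with a weaker one, which involves an auxiliary set that the algorithm has to supply. Both conditions concern the behavior of the algorithm on the non-monotone function itself, and neither follows from an approximation guarantee for monotone functions.

\begin{table}[t]
\caption{From a one-pass algorithm with ratio $\alpha$ for monotone objectives to one for non-monotone objectives.}\label{tbl}
\begin{center}\footnotesize
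\begin{tabular}{p{4.7cm}ccp{2.9cm}}
\toprule
\textbf{Applies to} & \textbf{New ratio} & \textbf{Small memory} & \textbf{Reference}\\
\midrule
Algorithms that bound $f(S\cup T)$ & $O(\alpha)$ & Yes & \citealp{MJK18}\\
One algorithm for $p$-matchoids & $\alpha+2$ & Yes & \citealp{FKK18}\\
Algorithms with an auxiliary set, given an offline $\beta$-approximation & $O(\alpha+\beta)$ & Yes & \citealp{HKFK20}\\
\midrule
All algorithms and constraints & $O(\alpha\log n)$ & No & Theorem~\ref{thm:conversion}\\
Lower bound & $\Omega(\alpha\log n)$ & --- & Theorem~\ref{thm:separation}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

In this paper, we settle the question for efficient online algorithms with preemption: giving up monotonicity costs a factor of $\Theta(\log n)$. Our conversion feeds the given algorithm a monotone submodular \emph{surrogate} of the objective, which is built as the elements arrive, and it dismisses a random half of what the algorithm selects. It never inspects the constraint. Our lower bound separates the two problems themselves, so it also applies to methods that are not black box. It holds for streaming algorithms too, and thus the small loss achieved for $p$-matchoids does not extend to general constraints in either model. As far as we know, these are the first black-box conversion and the first super-constant separation for randomized one-pass algorithms.

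The results have two limitations. First, the conversion evaluates the objective on elements that have been discarded. This is allowed in the online model, but it means that we do not obtain a small-memory conversion for streaming algorithms. Second, the constraints of the lower bound are built for the purpose. They are accessed by an oracle, their arrival order is prescribed, and their ratio $\alpha$ is a small power of $n$.

\subsection{Additional Related Work}

In the offline setting, \citet{GRST10} extended several algorithms to non-monotone objectives by running them repeatedly, and \citet{FHK17} extended the greedy algorithm by subsampling. For a single matroid, \citet{FLNSZ22} gave streaming algorithms that obtain a $0.3178$ fraction of the optimum for monotone objectives and a $0.1921$ fraction in general. A recent preprint obtains $0.306$ for non-monotone objectives in a single pass \citep{Pre26}. In the random-order matroid secretary problem, \citet{FZ18} reduced submodular objectives to linear ones, and \citet{ABHKM26} separated monotone from non-monotone objectives by a constant factor.

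The function $\bar f(S)=\max_{T\subseteq S}f(T)$ is a common monotone substitute for $f$ \citep{GNS17,RS17}. It need not be submodular, so it cannot be handed to an algorithm for monotone submodular objectives.

\subsection{Our Technique}

Averaging $f$ over a random half of its argument gives a submodular function $h$ that is within a constant factor of $\bar f$ \citep{FMV11}. A classical way to make a submodular function monotone is to take its minimum over supersets \citep{L83}. We cannot do this online, since a future element may lower a value that we have already reported. We therefore charge every element a \emph{debt}, which is the amount by which its marginal contribution to the earlier elements is negative. Once the debts are added to $h$, future elements never lower the minimum.

The difficulty is that the debts of a set may be far larger than its value. We show that their \emph{total} is at most a constant times the value of the whole ground set. This step uses the symmetry between accepted and dismissed elements that underlies the analysis of \citet{FKK18}. It follows that the elements on which debt concentrates carry at most half of the total value. We recognize these elements on arrival and pass them to a new layer, where their debts are computed afresh. Only $O(\log n)$ layers matter for any one set.

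For the lower bound we use a knockout tournament, in the spirit of the lower bound of \citet{ANR95} for online load balancing. It shows that an accurate monotone surrogate has to anticipate the future. This does not yet separate the two problems, because an adversary who chooses a monotone objective does know the future. However, an objective that anticipates the future also reveals something about it. We hide a valuable solution behind the oracle, as in \citet{FMV11} and \citet{SF11}, and let the oracle disclose it to any algorithm that presents statistical evidence about the future. Every monotone objective either supplies such evidence in time or makes an easily found solution valuable. Our non-monotone objective does neither.

\section{Preliminaries}

The ground set $\cN$ consists of $n\ge2$ elements $u_1,\dots,u_n$, listed in order of arrival, and $\cN_i=\{u_1,\dots,u_i\}$. We write $S+u$ for $S\cup\{u\}$, $S-u$ for $S\setminus\{u\}$, and $f(T\mid S)$ for $f(S\cup T)-f(S)$. A function $f\colon2^\cN\to\mathbb R$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, and \emph{monotone} if $f(S)\le f(T)$ whenever $S\subseteq T$. Following \citet{FKK18}, we let $f(u_i:S)=f(u_i\mid S\cap\cN_{i-1})$. Logarithms are to base $2$ unless indicated.

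For a non-negative submodular $f$, the function $\bar f(S)=\max_{T\subseteq S}f(T)$ is monotone. It is also subadditive, because $f(T)\le f(T\cap S)+f(T\setminus S)$. We use the fact that a submodular function can be minimized in polynomial time \citep{S00}.

A \emph{constraint} is a non-empty family $\cI\subseteq2^\cN$ of \emph{feasible} sets that is closed under taking subsets. Its \emph{rank} $k$ is the largest size of a feasible set. A \emph{class} is any collection of constraints on the ordered ground set. A class may be closed under reordering the elements, as the class of $p$-matchoids is, but it does not have to be.

A \emph{one-pass algorithm} knows $n$. After $u_i$ arrives, it may query the value and the feasibility of subsets of $\cN_i$, and then it chooses a \emph{candidate set} $C_i\subseteq C_{i-1}+u_i$, where $C_0=\varnothing$. It outputs a feasible set $S\subseteq C_n$. It has \emph{ratio} $\alpha$ if $\bE[f(S)]\ge f(OPT)/\alpha$, where $OPT$ is a best feasible set and the input is fixed before the algorithm tosses its coins. The algorithm is \emph{online with preemption} if every $C_i$ is feasible and $S=C_n$. It is a \emph{streaming} algorithm if it only queries subsets of $C_{i-1}+u_i$. Its memory is then the number of candidates and other words that it stores, and it is \emph{semi-streaming} if this is $k\cdot\mathrm{polylog}(n)$. As in the element storage model of \citet{FNSZ22}, only stored elements can be output.

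Our two main results are the following.

\begin{theorem}\label{thm:conversion}
Let $\cA$ be a one-pass algorithm with ratio $\alpha$ for non-negative monotone submodular objectives on a class $\cC$. Then there is a one-pass algorithm $\cB$ with ratio $O(\alpha\log n)$ for all non-negative submodular objectives on $\cC$. It runs one copy of $\cA$, spends polynomial time per element and per query of this copy, and always keeps a subset of the candidates of this copy. If $\cA$ is online with preemption, then so is $\cB$.
\end{theorem}

\begin{theorem}\label{thm:separation}
For infinitely many $n$ there are a value $\alpha$ and a class $\cC$ of constraints on $n$ elements, all of the same rank $k$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For non-negative monotone submodular objectives on $\cC$, a polynomial time online algorithm with preemption has ratio $\alpha$. It can be implemented as a streaming algorithm with $O(k)$ memory.
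\item For non-negative submodular objectives on $\cC$, every one-pass algorithm that makes at most $2^{n^{1/21}}$ queries and keeps at most $k^{13/12}$ candidates has ratio $\Omega(\alpha\log n)$.
\end{enumerate}
\end{theorem}

In our construction $k=n^{\Theta(1)}$, so the bound on candidates in (b) holds for all online algorithms with preemption and all semi-streaming algorithms.

An \emph{online surrogate} is a rule that assigns to every non-negative submodular $f$ with $f(\varnothing)=0$ a monotone submodular function $g$ such that, for every $i$, the values of $g$ on subsets of $\cN_i$ are determined by the values of $f$ on subsets of $\cN_i$. It has \emph{distortion} $D$ if $\bar f(S)\le g(S)\le D\cdot\bar f(S)$ for all $f$ and $S$.

\begin{theorem}\label{thm:surrogate}
There is an online surrogate with distortion $105(4\log n+3)$, and every online surrogate has distortion at least $\frac12\lfloor\log(n+1)\rfloor$.
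\end{theorem}

\section{Algorithm}

This section proves Theorem~\ref{thm:conversion} and the upper bound of Theorem~\ref{thm:surrogate}. We need one known lemma.

\begin{lemma}[Theorem 2.1 of \citealp{FMV11}]\label{lem:half}
If $f$ is non-negative and submodular, $X\subseteq\cN$, and $Z$ is a uniformly random subset of $\cN$, then $\bE[f(X\cap Z)]\ge\bar f(X)/4$.
\end{lemma}

Except in the proof of Theorem~\ref{thm:conversion}, we assume that $f(\varnothing)=0$. A distribution $\cD$ over subsets of $\cN$ defines a \emph{smoothing}
\[
h(S)=\bE_{Z\sim\cD}[f(S\cap Z)]\enspace.
\]
Every smoothing is submodular and satisfies $0\le h\le\bar f$. We call it \emph{good} if every $X\subseteq\cN$ obeys
\begin{equation}\label{eq:good}
h(X)\ge\frac{\bar f(X)}5\qquad\text{and}\qquad\sum_{u\in X}[-h(u:X)]^+\le2\bar f(X)\enspace,
\end{equation}
where $[x]^+=\max\{x,0\}$. The next proposition is proved in Section~\ref{ssc:good}.

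\begin{proposition}\label{prop:good}
The uniform distribution over all subsets of $\cN$ defines a good smoothing. With probability at least $1/2$, so does the uniform distribution over a list of $400n^3$ independent uniformly random subsets.
\end{proposition}

Fix a smoothing $h$. Algorithm~\ref{alg:layer} sorts the elements into \emph{scales} by their individual values, and splits every scale $e$ into \emph{layers} $A_{e,1},A_{e,2},\dots$. The set $X_{e,j}$ contains the elements that were offered to layer $j$ of scale $e$, and $d_j(u)$ is the debt of $u$ in this layer. All the sets are initially empty, and $d_j(S)=\sum_{u\in S}d_j(u)$.

\begin{algorithm}[ht]
\caption{\textsc{Assign-Layer}$(u)$}\label{alg:layer}
\DontPrintSemicolon
\lIf{$f(\{u\})=0$}{\Return without assigning $u$.}
Let $e\gets\lfloor\log_nf(\{u\})\rfloor$.\;
\For{$j=1,2,\dots$}{
Add $u$ to $X_{e,j}$, and let $d_j(u)\gets[-h(u:X_{e,j})]^+$.\;
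\If{$d_j(S)\le20h(S)$ for every $S\subseteq A_{e,j}+u$}{Add $u$ to $A_{e,j}$ and \Return.}
}
\end{algorithm}

\begin{observation}\label{obs:time}
Algorithm~\ref{alg:layer} takes polynomial time, given an oracle for $h$.
\end{observation}
\begin{proof}
The first element offered to a layer has debt $0$ and is accepted, so there are at most $n$ iterations. Each test amounts to minimizing the submodular function $20h-d_j$.
\end{proof}

From now on $A_{e,j}$ and $X_{e,j}$ denote the final sets, so that $X_{e,j+1}=X_{e,j}\setminus A_{e,j}$. The formula for $d_j(u)$ remains true, since it only involves elements that precede $u$. The surrogate is
\begin{equation}\label{eq:g}
g(S)=5\sum_{e,j}g_{e,j}(S)\enspace,\qquad
g_{e,j}(S)=\min_{S\cap A_{e,j}\subseteq T\subseteq A_{e,j}}\bigl(h(T)+d_j(T)\bigr)\enspace.
\end{equation}
Although this definition refers to the final layers, it can be evaluated online.

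\begin{lemma}\label{lem:online}
The function $g$ is non-negative, monotone and submodular. If $S\subseteq\cN_i$, then each minimum in \eqref{eq:g} is attained by a subset of $\cN_i$.
\end{lemma}
\begin{proof}
Fix $e$ and $j$. The function $g_{e,j}$ is non-negative, and it is monotone because enlarging $S$ shrinks the range of the minimum. If $T$ and $T'$ attain the minima for $S$ and $S'$, then $T\cup T'$ and $T\cap T'$ are admissible for $S\cup S'$ and $S\cap S'$. Hence the submodularity of $h+d_j$ implies that of $g_{e,j}$.

Now let $S\subseteq\cN_i$, let $T\not\subseteq\cN_i$ be admissible for $S$, and let $u$ be the last element of $T$. Then $T-u$ is admissible too. It consists of elements of $X_{e,j}$ that precede $u$, and so
\[
h(u\mid T-u)+d_j(u)\ge h(u:X_{e,j})+d_j(u)\ge0\enspace.
\]
Thus we can remove the elements of $T\setminus\cN_i$, from last to first, without increasing $h(T)+d_j(T)$.
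\end{proof}

The main step is to show that there are few layers.

\begin{lemma}\label{lem:halving}
If $h$ is good, then $\bar f(X_{e,j+1})\le\bar f(X_{e,j})/2$ for all $e$ and $j$.
\end{lemma}
\begin{proof}
Let $S^*$ minimize the submodular function $\Phi=20h-d_j$ over the subsets of $X_{e,j}$. We claim that $X_{e,j+1}\subseteq S^*$. An element $u\in X_{e,j+1}$ failed the test of layer $j$, so $\Phi(S)<0$ for some $S\subseteq A_{e,j}+u$. By submodularity and the choice of $S^*$,
\[
\Phi(S\cap S^*)\le\Phi(S)+\Phi(S^*)-\Phi(S\cup S^*)\le\Phi(S)<0\enspace.
\]
The test guarantees that $\Phi$ is non-negative on all subsets of $A_{e,j}$. Therefore $S\cap S^*$ contains $u$, which proves the claim.

Since $\Phi(S^*)\le\Phi(\varnothing)=0$, the two parts of \eqref{eq:good} give
\[
\bar f(X_{e,j+1})\le\bar f(S^*)\le5h(S^*)\le\frac{d_j(S^*)}4\le\frac{d_j(X_{e,j})}4\le\frac{\bar f(X_{e,j})}2\enspace.\qedhere
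\]
\end{proof}

\begin{corollary}\label{cor:distortion}
If $h$ is good, then $\bar f\le g\le D\cdot\bar f$ for $D=105(4\log n+3)$.
\end{corollary}
\begin{proof}
Fix a set $S$. An element with $f(\{u\})=0$ has no positive marginal contribution, so it affects neither $\bar f$ nor $g$. We may thus assume that $S$ has no such elements, and that it is not empty.

Every $T$ that is admissible in \eqref{eq:g} has $h(T)\ge\bar f(T)/5\ge\bar f(S\cap A_{e,j})/5$. On the other hand, the choice $T=S\cap A_{e,j}$ has $h(T)+d_j(T)\le21h(T)\le21\bar f(T)$. Hence
\[
\sum_{e,j}\bar f(S\cap A_{e,j})\le g(S)\le105\sum_{e,j}\bar f(S\cap A_{e,j})\enspace.
\]
The sum is at least $\bar f(S)$ by subadditivity.

To bound it from above, note that $\bar f(X_{e,1})\le n^{e+2}$, while every non-empty $X_{e,j}$ has $\bar f(X_{e,j})\ge n^e$. By Lemma~\ref{lem:halving}, each scale has at most $2\log n+1$ non-empty layers. Let $e^*$ be the highest scale that $S$ meets. The scales $e^*$ and $e^*-1$ contribute at most $(4\log n+2)\bar f(S)$. Every element of a lower scale has value less than $n^{e^*-1}$, so the lower scales together contribute at most $n^{e^*}\le\bar f(S)$.
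\end{proof}

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:surrogate}]
Use the smoothing defined by the uniform distribution. The values of $f$ on subsets of $\cN_i$ determine the values of $h$ there, and hence the layers and debts of $u_1,\dots,u_i$. By Lemma~\ref{lem:online}, $g$ is an online surrogate. Proposition~\ref{prop:good} and Corollary~\ref{cor:distortion} bound its distortion.
\end{proof}

The conversion appears as Algorithm~\ref{alg:convert}. Here $f(\varnothing)$ is arbitrary, and $f_0$ is obtained from $f$ by changing the value of the empty set to $0$. This change preserves submodularity.

\begin{algorithm}[ht]
\caption{\textsc{Convert}$(\cA)$}\label{alg:convert}
\DontPrintSemicolon
Let $m\gets400n^3$, and let $Z,Z_1,\dots,Z_m\gets\varnothing$.\;
Let $h(S)$ stand for $\frac1m\sum_{r=1}^mf_0(S\cap Z_r)$.\;
\For{$i=1$ \KwTo $n$}{
Add $u_i$ to each of $Z,Z_1,\dots,Z_m$ independently with probability $1/2$.\;
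Run \textsc{Assign-Layer}$(u_i)$.\;
Pass $u_i$ to $\cA$, and answer its value queries according to $g$.\;
Keep $C_i\cap Z$, where $C_i$ is the candidate set of $\cA$.\;
}
\Return $S\cap Z$, where $S$ is the output of $\cA$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:conversion}]
By Lemma~\ref{lem:online}, a value query of $\cA$ can be answered by at most $n$ submodular minimizations over elements that have arrived. Together with Observation~\ref{obs:time}, this gives the running time. The sets $C_i\cap Z$ are legal candidate sets, and they are feasible whenever the sets $C_i$ are.

The set $Z$ is independent of $S$, so $\bE[f(S\cap Z)]\ge\bE[\bar f(S)]/4$ by Lemma~\ref{lem:half}. If $OPT=\varnothing$, this is at least $f(OPT)/4$. Otherwise, condition on lists $Z_1,\dots,Z_m$ for which $h$ is a good smoothing of $f_0$. Now $g$ is a fixed monotone submodular function, which does not depend on the coins of $\cA$. By Corollary~\ref{cor:distortion} and the guarantee of $\cA$,
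\[
\bE[\bar f(S)]\ge\bE[\bar f_0(S)]\ge\frac{\bE[g(S)]}D\ge\frac{g(OPT)}{\alpha D}\ge\frac{f(OPT)}{\alpha D}\enspace.
\]
The smoothing is good with probability at least $1/2$, so the ratio is at most $8\alpha D$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:good}}\label{ssc:good}

Fix $X\subseteq\cN$. For $Z\subseteq\cN$, let $y_u(Z)=[-f(u:X\cap Z)]^+$ and $Y(Z)=\sum_{u\in X\cap Z}y_u(Z)$. For every distribution $\cD$ and every $u\in X$ we have $h(u:X)=\bE[\mathbf 1[u\in Z]\cdot f(u:X\cap Z)]$, and therefore
\begin{equation}\label{eq:Y}
\sum_{u\in X}[-h(u:X)]^+\le\bE_{Z\sim\cD}[Y(Z)]\enspace.
\end{equation}

The corresponding sum over the elements \emph{outside} $Z$ is easy to bound. Let $U$ be the set of elements $u\in X\setminus Z$ with $y_u(Z)>0$. By non-negativity and submodularity,
\[
0\le f((X\cap Z)\cup U)\le f(X\cap Z)+\sum_{u\in U}f(u:X\cap Z)\le\bar f(X)-\sum_{u\in X\setminus Z}y_u(Z)\enspace.
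\]
Suppose that $Z$ is uniformly random. Since $y_u(Z)$ only depends on elements that precede $u$, it is independent of the event $u\in Z$, which has probability $1/2$. Thus
\[
\bE[Y(Z)]=\bE\Bigl[\sum_{u\in X\setminus Z}y_u(Z)\Bigr]\le\bar f(X)\enspace.
\]
With \eqref{eq:Y} and Lemma~\ref{lem:half}, this proves the first statement of the proposition.

For the second, note that $f(X\cap Z)$ and every $y_u(Z)$ lie in $[0,\bar f(X)]$, so $Y(Z)\in[0,n\bar f(X)]$. Take $m=400n^3$ independent samples. By Hoeffding's inequality, the average of $f(X\cap Z)$ is below $\bar f(X)/5$ with probability at most $\exp(-2m/20^2)$, and the average of $Y(Z)$ is above $2\bar f(X)$ with probability at most $\exp(-2m/n^2)$. Both bounds are at most $\exp(-2n)$. A union bound over the sets $X$ shows that \eqref{eq:good} fails with probability at most $2^{n+1}\exp(-2n)<1/2$.\qed

\section{Lower Bounds}

\subsection{Tournaments}

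Fix an integer $L$ and a string $b\in\{0,1\}^L$. The \emph{tournament} with outcome $b$ has the \emph{players} $\{0,1\}^L$. For every level $1\le\ell\le L$ and every $y\in\{0,1\}^{L-\ell}$, it has a \emph{match} $(\ell,y)$ between the players $b_1\cdots b_{\ell-1}0y$ and $b_1\cdots b_{\ell-1}1y$, which is won by $b_1\cdots b_\ell y$. The matches of level $\ell$ form the \emph{block} $B_\ell$. For a set $S$ of matches, let
\[
f_b(S)=(\text{number of players that appear in }S)-|S|\enspace.
\]
This is a coverage function minus a linear function, so it is submodular. It is non-negative because distinct matches have distinct losers. The matches of a block have disjoint players, so $f_b(B_\ell)=2^{L-\ell}$. A set of matches that share a player has value at most $1$. The restriction of $f_b$ to the first $\ell$ levels depends only on $b_1,\dots,b_{\ell-1}$.

For $a\in\{0,1\}^\ell$, let $W(a)$ be the set of matches $(\ell',y)$ such that $\ell'\le\ell$ and $y$ begins with $a_{\ell'+1}\cdots a_\ell$. When $a$ is a prefix of $b$, these are the matches played so far by the players who survive level $\ell$. In particular, all matches of $W(b)$ involve the champion $b$. For $a\in\{0,1\}^{\ell-1}$, the sets $W(a0)$ and $W(a1)$ have intersection $B_\ell$ and union $W(a)\cup B_\ell$. Hence every monotone submodular $g$ obeys
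\begin{equation}\label{eq:uncross}
g(W(a0))+g(W(a1))\ge g(B_\ell)+g(W(a))\enspace.
\end{equation}

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:surrogate}]
Let $L=\lfloor\log(n+1)\rfloor$. Present the $2^L-1$ matches level by level, followed by elements that $f_b$ ignores. Choose $b$ uniformly, let $g$ be the surrogate of $f_b$, and let $z_\ell=\bE[g(W(b_1\cdots b_\ell))]$. The restriction of $g$ to the first $\ell$ levels is determined by $b_1,\dots,b_{\ell-1}$. Thus \eqref{eq:uncross} gives $2z_\ell\ge2^{L-\ell}+z_{\ell-1}$, that is, $2^\ell z_\ell\ge2^{L-1}+2^{\ell-1}z_{\ell-1}$. It follows that $z_L\ge L/2$, whereas $\bar f_b(W(b))=1$ for every $b$.
\end{proof}

\subsection{The Constraints}

We turn to Theorem~\ref{thm:separation}. Let $L$ be sufficiently large, and set $t=2^L$, $M=t^{11}$ and $k=t^{12}$.

\paragraph{Elements.} The input begins with $2(k-1)$ \emph{keys}, indexed by $\{1,\dots,k-1\}\times\{0,1\}$. A string $x\in\{0,1\}^{k-1}$ is represented by the set $K_x$ of the keys $(r,x_r)$. The keys are followed by $t^2$ \emph{epochs}. Each epoch has $M$ tournaments, and different tournaments have disjoint players. Every match appears as $t^6$ consecutive elements, its \emph{copies}, and we identify a set of matches with the set of all their copies. An epoch has $L$ \emph{stages}. Its stage $\ell$ presents the blocks $B_{1,\ell},\dots,B_{M,\ell}$ of its tournaments in this order. Altogether $t^{19}\le n\le t^{20}$.

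\paragraph{Secrets.} The \emph{secret} of stage $\ell$ of an epoch specifies, for every tournament $i$ of the epoch, the bit $b_{i,\ell}$ of its outcome $b_i$ and whether the block $B_{i,\ell}$ is \emph{hidden}. We write the secret as a bit string that starts with an extra $1$. The order of the elements does not depend on the secrets. Let $H$ be the union of all hidden blocks. For \emph{random secrets}, all choices are independent, the bits $b_{i,\ell}$ are uniform, and a block of level $\ell$ is hidden with probability
\[
\rho_\ell=2^{\ell-L}t^{-8}\enspace.
\]
The expected number of hidden matches in a stage is then $t^3$.

\paragraph{Clues.} Let $b_i^\ell=b_{i,1}\cdots b_{i,\ell}$, and let $\tilde b_i^\ell$ be this string with its last bit flipped. There are two kinds of \emph{clues} for stage $\ell$ of an epoch.
\begin{itemize}
\item A \emph{block clue} is a set $T$ of tournaments of the epoch. It is \emph{valid} if more than $2\rho_\ell|T|+t$ of the blocks $B_{i,\ell}$ with $i\in T$ are hidden.
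\item An \emph{outcome clue} is a set $T$ of pairs $(i,a)$ with $a\in\{0,1\}^\ell$, in which at most $t^4$ tournaments $i$ of the epoch appear. It is \emph{valid} if
\[
|\{i:(i,\tilde b_i^\ell)\in T\}|-|\{i:(i,b_i^\ell)\in T\}|>t^3\enspace.
\]
\end{itemize}

\begin{observation}\label{obs:clue}
For random secrets, a fixed clue for a stage is valid with probability at most $2^{-t}$, even given the secrets of all earlier stages.
\end{observation}
\begin{proof}
The number $N$ of hidden blocks in a block clue has $\bE[2^N]=(1+\rho_\ell)^{|T|}\le2^{2\rho_\ell|T|}$, and Markov's inequality applies. For an outcome clue, the difference is a sum of at most $t^4$ conditionally independent variables with mean $0$ and range $[-1,1]$. Hoeffding's inequality gives the bound $\exp(-t^2/2)$.
\end{proof}

\paragraph{Feasible sets.} A \emph{request} consists of a stage $\sigma$, a position in the secret of $\sigma$, and a clue for $\sigma$ or for a later stage. A request takes $O(M)$ bits, so we can fix a straightforward encoding of requests as strings in $\{0,1\}^{k-1}$. A set $S$ is feasible if it satisfies one of the following conditions.
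\begin{enumerate}[label=(F\arabic*)]
\item $S$ has no keys, and there are $3t^2$ players such that every match that $S$ meets involves one of them.
\item $S\subseteq H$; or, for some stage $\sigma$, $S$ is contained in the union of $t$ blocks of $\sigma$ and the hidden blocks of earlier stages.
\item $|S|\le k-1$, and at most one element of $S$ is not a key.
\item $S=K_x+u$, where $u$ is not a key, $x$ encodes a request for a position in the secret of a stage $\sigma$, the bit in this position is $1$, and either $u$ belongs to a stage later than $\sigma$ or the clue in $x$ is valid.
\end{enumerate}
The first three families are closed under taking subsets, and proper subsets of a set in (F4) satisfy (F3). Hence this is a constraint.

The hard objective $f$ ignores the keys. It is the sum, over all tournaments $i$ and all $1\le r\le t^6$, of $f_{b_i}$ applied to the matches of $i$ whose $r$-th copy is in the set. It is non-negative and submodular. The class $\cC$ consists of the constraints whose secrets satisfy
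\begin{equation}\label{eq:class}
|H|\le2Lt^{11}\qquad\text{and}\qquad\bar f(H)\ge Lt^{11}/2\enspace.
\end{equation}
All of them have rank $k$, which is attained in (F4).

\begin{observation}\label{obs:class}
Random secrets satisfy \eqref{eq:class} with probability at least $1/2$.
\end{observation}
\begin{proof}
Let $H'\subseteq H$ consist of the blocks that are the only hidden block of their tournament. Then $f(H')=|H'|$. The numbers of matches in $H$ and in $H'$ are both sums, over the tournaments, of independent variables in $[0,t]$. Since $\sum_\ell\rho_\ell\le2t^{-8}$, their means lie between $(1-2t^{-8})Lt^5$ and $Lt^5$, and their variances are at most $Lt^6$. The claim follows from Chebyshev's inequality.
\end{proof}

\subsection{Non-Monotone Objectives}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(b)]
Run the algorithm on $f$ with random secrets. Stop it, and discard its candidates, if it is about to exceed $2^{t/2}$ queries or $t^{13}$ candidates. This never happens on $\cC$, because $n^{1/21}\le t/2$ and $k^{13/12}=t^{13}$. Let $Y$ be the number of elements of $H$ that are still candidates at the end of their own stage.

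Consider an \emph{ideal run} with the same coins and the same stopping rule, in which each query is answered as if no block of the current stage were hidden and no clue for the current or a later stage were valid. Values of $f$ and condition (F1) depend only on outcome bits of stages before the current one. Therefore, until the end of a stage, the ideal run is determined by the coins and the secrets of the earlier stages. Each of its candidates from that stage is hidden with probability at most $t^{-8}$. Summing over the $Lt^2$ stages, the ideal run has $\bE[Y]\le Lt^2\cdot t^{13}\cdot t^{-8}=Lt^7$.

An ideal answer can be wrong in only two ways. In (F4), the query may contain a valid clue for the current or a later stage. In (F2), it may meet more than $t$ blocks of the current stage, all of them hidden. (If it meets at most $t$ such blocks, then (F2) does not depend on which of them are hidden.) For a given query of the ideal run, each event has probability at most $2^{-t}$, the first by Observation~\ref{obs:clue}. A union bound over stages and queries shows that the two runs differ with probability at most $2Lt^2\cdot2^{-t/2}$. As $Y\le n$, the real run has $\bE[Y]\le t^8$. By Observation~\ref{obs:class}, there are secrets satisfying \eqref{eq:class} for which $\bE[Y]\le2t^8$.

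Fix these secrets, and let $S$ be the output. If $S$ satisfies (F1), then $f(S)\le3t^2\cdot t^6$ by subadditivity. If it satisfies (F2), then $f(S)\le|S|\le Y+t^8$. Otherwise $f(S)\le1$. Hence $\bE[f(S)]\le5t^8$, while $f(OPT)\ge\bar f(H)\ge Lt^{11}/2$. The ratio is at least $Lt^3/10$. We prove part (a) below with $\alpha=40t^3$, and $L\ge(\log n)/20$, so the ratio is $\Omega(\alpha\log n)$.
\end{proof}

\subsection{Monotone Objectives}

Fix a constraint in $\cC$ and a non-negative monotone submodular objective $g$, which may depend on the secrets in any way. The algorithm stores the keys. By querying sets of the form (F4) with the current element as $u$, it can read the secret of any earlier stage. It can also check whether a clue for the current or a later stage is valid, by requesting the leading $1$ of the current secret. If the clue is valid, it can read the whole current secret.

The algorithm builds sets $\varnothing=V_0\subseteq V_1\subseteq\dots\subseteq V_{t^2}=V$, one for each epoch. In epoch $j$ it works with the monotone submodular function $g_j(S)=g(S\mid V_{j-1})$, a sample $\Gamma$ of $t^4$ tournaments, and a union $P$ of blocks that it has let pass without knowing whether they are hidden. Write $W_i(a)$ for the set $W(a)$ of tournament $i$. We call $P$ \emph{typical} if, for every level $\ell$ and every $\theta\ge0$, neither of the following clues for stage $\ell$ is valid:
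\begin{equation}\label{eq:clues}
\begin{gathered}
\{i:g_j(B_{i,\ell}\cap P)>\theta\}\enspace,\\
\{(i,a):i\in\Gamma,\ a\in\{0,1\}^\ell,\ g_j(W_i(a)\cap P)>\theta\}\enspace.
\end{gathered}
\end{equation}
There are only polynomially many distinct clues of this form, and the empty set is typical. Algorithm~\ref{alg:epoch} describes an epoch.

\begin{algorithm}[ht]
\caption{\textsc{Process-Epoch}$(j)$}\label{alg:epoch}
\DontPrintSemicolon
Split $\{1,\dots,M\}$ into $t^4$ intervals of equal length. Form $\Gamma$ by choosing an independent uniformly random tournament from each.\;
Choose $i^*\in\Gamma$ uniformly at random.\;
Let $P\gets\varnothing$, and mark all stages of the epoch as closed.\;
\For{every block $B$ that finishes arriving while its stage is closed}{
\lIf{$P\cup B$ is typical}{let $P\gets P\cup B$.}
\lElse{read the secret of the stage, and mark the stage as open.}
}
Let $\mu$ be a match of the epoch that maximizes $g_j(\mu)$.\;
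Let $P_j\gets P$ and $V_j\gets V_{j-1}\cup W_{i^*}(b_{i^*})\cup\mu$.
\end{algorithm}

Adding a block to $P$ does not change the clues for earlier stages. Thus only clues for the current and later stages need to be checked, and if $P\cup B$ is not typical, then the algorithm has a valid clue with which it can read the current secret. The last bit of $b_{i^*}$ is read when the next epoch begins. Let $P^*=\bigcup_jP_j$.

\begin{observation}\label{obs:hold}
Each of the sets $K_{0\cdots0}$, $K_{1\cdots1}$, $H\setminus P^*$ and $V$ is contained in the output of a polynomial time online algorithm with preemption that can be implemented as a streaming algorithm with $O(k)$ memory.
\end{observation}
\begin{proof}
The first two sets satisfy (F3). To collect $H\setminus P^*$, hold the arriving block as long as its stage is closed, and drop it if it joins $P$. Once the stage is open, keep exactly the hidden blocks of the stage, starting with the current block. The solution always satisfies (F2).

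To collect $V$, hold during epoch $j$ the set $V_{j-1}$, all of tournament $i^*$, the best match so far and the arriving match. This satisfies (F1), as $2t^2+t+2\le3t^2$ players suffice. When the next epoch begins, cut the solution down to $V_j$. After the last epoch no cut is needed.

Algorithm~\ref{alg:epoch} only queries the keys, $V_{j-1}$, the tournaments of $\Gamma$, the current block and the best match. These are $O(k)$ elements. Besides them, it stores the values and secrets of the blocks of the epoch and the values in \eqref{eq:clues}, which take $O(LM)=O(k)$ words.
\end{proof}

It remains to show that the hidden blocks that were missed are paid for by $V$. Let $\delta_j=g(V_j)-g(V_{j-1})$.

\begin{lemma}\label{lem:missed}
For every epoch $j$, $\bE[g_j(H\cap P_j)]\le9t^3\cdot\bE[\delta_j]$.
\end{lemma}
\begin{proof}
Condition on $V_{j-1}$. This fixes $g_j$ and $\gamma=g_j(\mu)$, and $\gamma\le\delta_j$. A tournament has fewer than $t$ matches, so $g_j$ is at most $t\gamma$ on its subsets. Let $w_{i,\ell}=g_j(B_{i,\ell}\cap P_j)$. We compare the hidden blocks with all blocks, all blocks with the sample, and the sample with $V_j$.

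\emph{Hidden blocks.} The set $P_j$ is typical, so none of the block clues in \eqref{eq:clues} is valid. Integrating over $0\le\theta\le t\gamma$ and using subadditivity,
\begin{equation}\label{eq:hidden}
g_j(H\cap P_j)\le\sum_\ell\sum_{i:\,B_{i,\ell}\subseteq H}w_{i,\ell}\le\sum_\ell\Bigl(2\rho_\ell\sum_{i=1}^Mw_{i,\ell}+t^2\gamma\Bigr)\enspace.
\end{equation}

\emph{The sample.} Fix $\ell$. Let $\xi_r$ be the average of $g_j(B_{i,\ell})$ over the $r$-th interval, minus its value at the tournament sampled from this interval. The $t^4$ variables $\xi_r$ are independent, have mean $0$, and are at most $t\gamma$ in absolute value. By Doob's $L^2$ maximal inequality, $\bE[\max_r|\xi_1+\dots+\xi_r|]\le2t^3\gamma$. The blocks of level $\ell$ in $P_j$ form a prefix of the stage. This prefix may depend on $\Gamma$, but it always consists of the first few intervals and part of one more. Since an interval has $t^7$ tournaments,
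\begin{equation}\label{eq:sample}
\bE\Bigl[\sum_{i=1}^Mw_{i,\ell}\Bigr]\le t^7\Bigl(\bE\Bigl[\sum_{i\in\Gamma}w_{i,\ell}\Bigr]+2t^3\gamma+t\gamma\Bigr)\enspace.
\end{equation}

\emph{The champions.} Let $z_\ell=\sum_{i\in\Gamma}g_j(W_i(b_i^\ell)\cap P_j)$, so that $z_0=0$, and define $\tilde z_\ell$ in the same way with $\tilde b_i^\ell$. None of the outcome clues in \eqref{eq:clues} is valid, and integrating over $\theta$ gives $\tilde z_\ell\le z_\ell+t^4\gamma$. Applying \eqref{eq:uncross} to the monotone submodular function $S\mapsto g_j(S\cap P_j)$, we get
\[
\sum_{i\in\Gamma}w_{i,\ell}\le z_\ell+\tilde z_\ell-z_{\ell-1}\le2z_\ell-z_{\ell-1}+t^4\gamma\enspace.
\]
After multiplication by $2^{\ell-L}$, the terms $2z_\ell-z_{\ell-1}$ telescope, and so
\begin{equation}\label{eq:champion}
\sum_\ell2^{\ell-L}\sum_{i\in\Gamma}w_{i,\ell}\le2z_L+2t^4\gamma\enspace.
\end{equation}
Moreover, $i^*$ is uniform in $\Gamma$, so $\bE[z_L]\le t^4\,\bE[g_j(W_{i^*}(b_{i^*}))]\le t^4\,\bE[\delta_j]$.

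Finally, $2\rho_\ell t^7=2^{\ell-L}\cdot2/t$. Combining \eqref{eq:hidden}, \eqref{eq:sample} and \eqref{eq:champion} yields
\begin{align*}
\bE[g_j(H\cap P_j)]&\le\frac2t\bigl(2t^4\,\bE[\delta_j]+2t^4\gamma+6t^3\gamma\bigr)+Lt^2\gamma\\
&\le\bigl(8t^3+(12+L)t^2\bigr)\bE[\delta_j]\le9t^3\,\bE[\delta_j]\enspace.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(a)]
A player takes part in at most $L$ matches. Hence every feasible set, and in particular $OPT$, is contained in the union of the keys, $H$, and a set $R$ of at most $3Lt^2$ matches. A match of epoch $j$ adds at most $\delta_j\le g(V)$ to the value of $V$. By submodularity and monotonicity,
\[
g\bigl(V\cup(H\cap P^*)\cup R\bigr)\le g(V)+\sum_jg_j(H\cap P_j)+3Lt^2g(V)\enspace.
\]
Since $\sum_j\delta_j\le g(V)$, Lemma~\ref{lem:missed} bounds the expectation of the right side by $10t^3\,\bE[g(V)]$. By subadditivity,
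\[
g(OPT)\le g(K_{0\cdots0})+g(K_{1\cdots1})+\bE[g(H\setminus P^*)]+10t^3\,\bE[g(V)]\enspace.
\]
Running one of the four algorithms of Observation~\ref{obs:hold}, chosen uniformly at random, gives the ratio $\alpha=40t^3$.
\end{proof}

\section{Conclusion}

Every online algorithm for monotone submodular objectives extends to non-monotone ones at a loss of $O(\log n)$, and no efficient method that works for all classes of constraints loses less. For streaming algorithms we proved the same lower bound, but it remains open whether a conversion with small memory and polylogarithmic loss exists. We also do not know whether the logarithm is needed when $\alpha$ is a constant, when queries are unlimited, or when the class is closed under reordering.

\end{document}
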